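\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{myremark}{Remark}
\newtheorem{mytheo}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myproperty}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sign Splitters, Width and Robustness:\\ The Best Conditioning of ReLU Features at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider how many neurons a layer of rectified linear units (ReLU) needs in order to be both robust to noise and discriminative. The sign splitter of R3Net maps $d$ inputs to $2d$ neurons and preserves all squared distances within a factor of two. We compare it with every map from $\R^d$ to $N>d$ non-negative outputs, and hence with networks of every depth. Let $k=\lceil N/(N-d)\rceil$. We construct a two-layer network that achieves the factor $k$. We prove that no map does better if $k$ is a prime power or $N-d$ divides $N$, and that the best factor always exceeds $k-1$. In particular, for every $d\geq2$, giving up one of the $2d$ neurons raises the best factor from two to three, where it stays down to $3d/2$ neurons. We further show that the sign splitter is the only optimal map with $2d$ outputs that fixes the origin.
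\end{abstract}

\section{Introduction}
A small perturbation of the input can change the output of a trained neural network drastically \cite{szegedy}. This has motivated the design of features that neither amplify distances nor collapse them. Venkitaraman, Javid, and Chatterjee \cite{r3net} proposed R3Net for this purpose. Each block of R3Net applies a weight matrix, a sign splitter that appends the negative of every coordinate, and rectified linear units (ReLU). The same nonlinearity is known as the concatenated ReLU \cite{crelu}. With orthonormal weights, a block multiplies every squared distance by a number between $1/2$ and $1$ \cite{hnf}. The price is that $d$ inputs occupy $2d$ neurons.

The stability of a single ReLU layer is by now well understood. Lower Lipschitz bounds were developed in \cite{bruna,puthawala,freeman}. Puthawala et al.\ \cite{puthawala} showed that a single layer with fewer than $2d$ neurons is never injective on $\R^d$. Xia and Zhou \cite{xia} showed that no single layer improves on the constant $1/2$, and that wide Gaussian layers approach it. Injectivity with Gaussian weights has been studied for one and for several layers \cite{maillard,stojnic,xie}. These results leave open what a narrow layer \emph{inside a deep network} can achieve. The layers before it may be arbitrarily wide and may compute any continuous piecewise linear function. The narrow layer then imposes only two restrictions: it has $N$ outputs, and they are non-negative. This leads us to ask whether the doubling in R3Net is necessary, and how much discrimination is lost with fewer neurons.

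In this article, we show that the answer is a staircase. For $N>d$, let $\kappa^\star(d,N)$ be the best ratio between the lower and the upper bound on squared distances, among all maps from $\R^d$ to $N$ non-negative outputs. We prove that
\begin{equation}
\frac1k\leq\kappa^\star(d,N)<\frac1{k-1},\qquad k\triangleq\Big\lceil\frac{N}{N-d}\Big\rceil,
\label{eq:intro}
\end{equation}
with equality on the left whenever $k$ is a prime power or $N-d$ divides $N$. This determines $\kappa^\star$ for all $N\geq5d/4$ and on infinitely many further steps (see Table~\ref{tab:steps}). We do not determine the exact value in the remaining cases. Two ReLU layers suffice to attain $1/k$, and at $N=2d$ the R3Net block is the only optimal map that fixes the origin. We also give bounds for normalized data and for chains of blocks.

The converse must hold for maps with no linear structure, and our proof is topological. For $N<2d$, it finds three inputs with zero mean, not all zero, on which the two largest responses of \emph{every} neuron are equal. Such ties are supplied by a theorem of Karasev and Volovikov \cite{kv}, which continues work of Cohen and Lusk \cite{cohen}. Our contribution is to show that ties and non-negativity together give a sharp bound on distances. Topological arguments have been used before for the distortion of low-dimensional embeddings \cite{badoiu} and for the minimal width of networks \cite{chu}. A different optimality property of sign splitting, for a scalar input with an affine readout and an average energy cost, is given in \cite{dorrell}.

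\begin{table}[t]
\centering
\caption{The best ratio for $d$ inputs and $N$ neurons.}
\label{tab:steps}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
$N/d$ & one layer \cite{hnf,puthawala,xia} & any depth (Theorem~\ref{theo:main})\\ \hline
$[2,\infty)$ & $1/2$ & $1/2$\\
$[3/2,2)$ & $0$ & $1/3$\\
$[4/3,3/2)$ & $0$ & $1/4$\\
$[5/4,4/3)$ & $0$ & $1/5$\\
$[6/5,5/4)$ & $0$ & between $1/6$ and $2/11$\\
$[7/6,6/5)$ & $0$ & $1/7$\\
$[8/7,7/6)$ & $0$ & $1/8$\\
$[9/8,8/7)$ & $0$ & $1/9$
\end{tabular}
\end{table}

\subsection{Notation}
We write $g(x)=\max(x,0)$ for the ReLU and $\bg(\cdot)$ for its component-wise version. The sign splitter is $\mathbf{V}_n=[\mathbf{I}_n,\,-\mathbf{I}_n]^\top\in\R^{2n\times n}$. The set of vectors in $\R^N$ with non-negative entries is $\R^N_+$, and $\mathbf{e}_i$ is the $i$'th standard basis vector. The $i$'th component of a map $\bff$ is $f_i$. We use $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $|\mathcal{M}|$ for the size of a set $\mathcal{M}$. A prime power is a number $p^a$ with $p$ prime and $a\geq1$. Whenever $N>d$, the letter $k$ denotes the integer in \eqref{eq:intro}. It satisfies $k\geq2$ and
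\begin{equation}
(k-1)(N-d)<N\leq k(N-d).
\label{eq:k}
\end{equation}

\section{Robustness and discrimination at a given width}
Let $\bff:\R^d\to\R^N_+$ be a feature map. Following \cite{r3net}, we ask for constants $A\geq0$ and $B>0$ such that
\begin{equation}
A\|\bx-\bx'\|^2\leq\|\bff(\bx)-\bff(\bx')\|^2\leq B\|\bx-\bx'\|^2
\label{eq:AB}
\end{equation}
for all $\bx,\bx'\in\R^d$. The upper bound expresses noise robustness and the lower bound expresses discrimination ability. Rescaling $\bff$ multiplies both constants by the same number, so only their ratio matters. We define
\begin{equation*}
\kappa^\star(d,N)\triangleq\sup A/B,
\end{equation*}
where the supremum is over all $\bff:\R^d\to\R^N_+$ and all $A,B$ satisfying \eqref{eq:AB}.

The map from the input of a network to any of its ReLU layers of width $N$ is of this kind, whatever the depth, the biases, and the other widths. Adding a constant to $\bff$ does not affect \eqref{eq:AB}, so every activation function that is bounded below is covered as well.

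The following property extends the bound of \cite{xia} from one layer to all maps, by the same use of opposite inputs.

\begin{myproperty}
\label{prop:half}
For all $d$ and $N$, we have $\kappa^\star(d,N)\leq1/2$.
\end{myproperty}
\begin{proof}
Since $\ip{\bff(\bx)}{\bff(-\bx)}\geq0$, we have
\begin{align}
4A\|\bx\|^2&\leq\|\bff(\bx)\|^2+\|\bff(-\bx)\|^2-2\ip{\bff(\bx)}{\bff(-\bx)}\nonumber\\
&\leq2\big(\|\bff(\bo)\|+\sqrt{B}\,\|\bx\|\big)^2.
\label{eq:antipodal}
\end{align}
We divide by $\|\bx\|^2$ and let $\|\bx\|\to\infty$.
\end{proof}

This argument does not see the width $N$. In Section~\ref{sec:chain}, we replace the two opposite inputs by a larger configuration that does.

\section{Single Block Construction}

\subsection{Sign splitter: Uniqueness and a limitation}
For an orthogonal $\mathbf{W}\in\R^{d\times d}$, the R3Net block $\bg(\mathbf{V}_d\mathbf{W}\bx)$ satisfies \eqref{eq:AB} with $A=1/2$ and $B=1$ \cite{hnf}. We first show that these constants characterize it.

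\begin{myprop}
\label{prop:unique}
Let $\bff:\R^d\to\R^{2d}_+$ satisfy $\bff(\bo)=\bo$ and \eqref{eq:AB} with $A=1/2$ and $B=1$. Then, up to the order of the outputs, $\bff(\bx)=\bg(\mathbf{V}_d\mathbf{W}\bx)$ for an orthogonal matrix $\mathbf{W}$.
\end{myprop}
\begin{proof}
Let $\mathcal{S}(\bx)=\{i: f_i(\bx)>0\}$. Both ends of \eqref{eq:antipodal} equal $2\|\bx\|^2$. Hence $\|\bff(\bx)\|=\|\bx\|$ for all $\bx$, and the sets $\mathcal{S}(\bx)$ and $\mathcal{S}(-\bx)$ are disjoint. Expanding the upper bound in \eqref{eq:AB} now gives
\begin{equation}
\ip{\bff(\bx)}{\bff(\bx')}\geq\ip{\bx}{\bx'}.
\label{eq:inner}
\end{equation}

The inverse of $\bff$ is Lipschitz on $\bff(\R^d)$. The set of $\bx$ with $|\mathcal{S}(\bx)|<d$ is therefore a Lipschitz image of a subset of finitely many $(d-1)$-dimensional subspaces, and it has measure zero. So, for almost every $\bx$, the sets $\mathcal{S}(\bx)$ and $\mathcal{S}(-\bx)$ have $d$ elements each and are complementary. A positive output stays positive in a neighbourhood, and hence $|\mathcal{S}(\bx)|\leq d$ for every $\bx$.

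We next show that every $\mathbf{e}_i$ is a value of $\bff$. Fix $\bx_0$ for which $\mathcal{S}(\bx_0)$ and $\mathcal{S}(-\bx_0)$ are complementary, and let $\mathcal{M}$ be either of them. Let $\mathcal{F}$ be the set of vectors that are positive on $\mathcal{M}$ and zero elsewhere. It is a connected open subset of a $d$-dimensional subspace. Since $|\mathcal{S}(\bx)|\leq d$, the set
\begin{equation*}
\bff^{-1}(\mathcal{F})=\{\bx: f_i(\bx)>0\text{ for all }i\in\mathcal{M}\}
\end{equation*}
is open, and it is not empty. By invariance of domain, $\bff(\R^d)\cap\mathcal{F}$ is open in $\mathcal{F}$. It is also closed in $\mathcal{F}$, because $\bff(\R^d)$ is complete by \eqref{eq:AB}. Thus $\bff(\R^d)$ contains $\mathcal{F}$ and its closure. Using both choices of $\mathcal{M}$, we obtain unit vectors $\ba_1,\dots,\ba_{2d}$ with $\bff(\ba_i)=\mathbf{e}_i$.

By \eqref{eq:inner}, we have $\ip{\ba_i}{\ba_j}\leq0$ for $i\neq j$. Such vectors form an orthonormal basis together with its negative \cite{rankin}, for the following reason. Their Gram matrix is $\mathbf{I}_{2d}-\mathbf{M}$, where $\mathbf{M}$ is symmetric with non-negative entries and zero diagonal. The eigenvalues of $\mathbf{M}$ are at most $1$, and hence at least $-1$ by the Perron--Frobenius theorem. At least $d$ of them equal $1$, because the Gram matrix has rank at most $d$. The trace is zero, so the other $d$ equal $-1$. Then $\mathbf{M}$ is orthogonal and non-negative, that is, a permutation matrix, and the claim follows.

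Finally, \eqref{eq:inner} with $\bx'=\ba_i$ and $f_i\geq0$ give $f_i(\bx)\geq g(\ip{\ba_i}{\bx})$. On both sides, the squares sum over $i$ to $\|\bx\|^2$. Equality therefore holds for every $i$.
\end{proof}

\begin{myremark}[Role of the origin]
The condition $\bff(\bo)=\bo$ cannot be dropped. The map $x\mapsto(\log(1+e^{x}),\log(1+e^{-x}))$ also has $A=1/2$ and $B=1$.
\end{myremark}

The limitation of the sign splitter is that it spends one extra neuron on every coordinate. No other single layer is more economical, since $N<2d$ forces $A=0$ for a single layer \cite{puthawala}.

\subsection{Overcoming the limitation}
The two outputs of a scalar sign splitter are $(|z|+z)/2$ and $(|z|-z)/2$. They consist of a linear code with zero sum and a common offset that makes it non-negative. We now let a larger group of neurons share one offset.

For $b\geq2$, let $\bu_1,\dots,\bu_b\in\R^{b-1}$ be unit vectors that form a regular simplex, so that
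\begin{equation}
\sum_{j}\bu_j=\bo,\qquad\sum_j\bu_j\bu_j^\top=\frac{b}{b-1}\mathbf{I}_{b-1}.
\label{eq:simplex}
\end{equation}

\begin{myprop}
\label{prop:group}
Let $h:\R^{b-1}\to\R$ be $1$-Lipschitz with $h(\bz)\geq\max_j\ip{\bu_j}{\bz}$. Define the \emph{group splitter} $\bphi:\R^{b-1}\to\R^b_+$ by
\begin{equation*}
\phi_j(\bz)=\frac{\sqrt{b-1}}{b}\big(h(\bz)-\ip{\bu_j}{\bz}\big).
\end{equation*}
Then $\bphi$ satisfies \eqref{eq:AB} with $A=1/b$ and $B=1$. Moreover, $h$ can be chosen so that $\bphi$ consists of two ReLU layers without biases, the first of which has at most $2^b$ neurons.
\end{myprop}
\begin{proof}
By \eqref{eq:simplex}, the cross terms cancel and
\begin{equation}
\|\bphi(\bz)-\bphi(\bz')\|^2=\tfrac1b\|\bz-\bz'\|^2+\tfrac{b-1}{b}\big(h(\bz)-h(\bz')\big)^2.
\label{eq:groupdist}
\end{equation}
This gives both constants.

For the second claim, let $\bgam\sim\mathcal{N}(\bo,\mathbf{I}_{b-1})$. For $\sigma\in\{-1,1\}^b$, let $E_\sigma$ be the event that $\ip{\bu_j}{\bgam}$ has sign $\sigma_j$ for every $j$. We set
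\begin{equation*}
\bc_\sigma=\sqrt{\pi/2}\;\mathbb{E}[\bgam\,1_{E_\sigma}],\qquad h(\bz)=\sum_\sigma|\ip{\bc_\sigma}{\bz}|.
\end{equation*}
The function $h$ is a seminorm with $h(\bz)\leq\sqrt{\pi/2}\,\mathbb{E}|\ip{\bgam}{\bz}|=\|\bz\|$, so it is $1$-Lipschitz. We also have $\bc_{-\sigma}=-\bc_\sigma$ and
\begin{equation*}
\sum_\sigma\sigma_j\bc_\sigma=\sqrt{\pi/2}\;\mathbb{E}\big[\bgam\,\mathrm{sign}\ip{\bu_j}{\bgam}\big]=\bu_j.
\end{equation*}
It follows that
\begin{align*}
h(\bz)-\ip{\bu_j}{\bz}&=\sum_\sigma\big(|\ip{\bc_\sigma}{\bz}|-\sigma_j\ip{\bc_\sigma}{\bz}\big)\\
&=4\sum_{\sigma:\,\sigma_j=-1}g(\ip{\bc_\sigma}{\bz})\geq0.
\end{align*}
The first layer computes the numbers $g(\ip{\bc_\sigma}{\bz})$. The second layer forms the sums above and scales them, and its ReLU leaves them unchanged.
\end{proof}

For $b=2$, this construction returns the sign splitter.

\subsection{Input-output relation}
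We now combine several groups into one block with a prescribed number of outputs.

\begin{myprop}
\label{prop:block}
For every $N>d$, there is a network $\bff:\R^d\to\R^N_+$ of two ReLU layers without biases that satisfies \eqref{eq:AB} with $A=1/k$ and $B=1$.
\end{myprop}
\begin{proof}
Let $\bz=\mathbf{W}\bx$ for any orthogonal $\mathbf{W}$. By \eqref{eq:k}, we have $d\leq(k-1)(N-d)$. We can therefore divide the coordinates of $\bz$ into at most $N-d$ groups of at most $k-1$ coordinates each. We apply Proposition~\ref{prop:group} to every group. Each group has one more output than it has inputs, so there are at most $N$ outputs, and we pad them with zeros. Squared distances add over the groups, and every group has $1/b\geq1/k$.
\end{proof}

\begin{myremark}[Other offsets]
\label{rem:offsets}
The choice $h(\bz)=\|\bz\|$ gives the same constants and, by \eqref{eq:groupdist}, also $\|\bff(\bx)\|=\|\bx\|$. The choice $h(\bz)=\max_j\ip{\bu_j}{\bz}$ leaves at most $d$ outputs non-zero, as in R3Net. By taking maxima in pairs, this second block can be computed with $\lceil\log_2k\rceil+1$ ReLU layers of width $O(d)$.
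\end{myremark}

\section{Block Chains of Arbitrary Depth}
\label{sec:chain}
We now bound what any chain of blocks can achieve. We make no assumption on how $\bff$ is computed.

\subsection{Inputs with tied responses}
We call a pair of integers $(q,s)$ \emph{admissible for} $(d,N)$ if $q$ is a prime power, $1\leq s<q$, and
\begin{equation}
(q-1)(N-d)<sN.
\label{eq:adm}
\end{equation}
The pair $(2,1)$ is admissible for all $d,N\geq1$. We define
\begin{equation*}
\theta(d,N)\triangleq\inf\{s/q:(q,s)\text{ is admissible for }(d,N)\}.
\end{equation*}

\begin{myproperty}
\label{prop:theta}
If $N\leq d$, then $\theta(d,N)=0$. If $N>d$, then
\begin{enumerate}
\item[(a)] $\theta(d,N)\leq1-d/N$,
\item[(b)] $\theta(d,N)\leq1/k$ when $k$ is a prime power,
\item[(c)] $\theta(d,N)<1/(k-1)$.
\end{enumerate}
\end{myproperty}
\begin{proof}
If $N\leq d$, then $(q,1)$ is admissible for every prime $q$. For (a), we take $s=\lfloor(q-1)(1-d/N)\rfloor+1$ and let the prime $q$ tend to infinity. By \eqref{eq:k}, the pair $(q,s)$ is admissible whenever $q=s(k-1)+1$ is a prime power. Taking $s=1$ gives (b). By Dirichlet's theorem, some $s\geq1$ makes this $q$ prime, and then $s/q<1/(k-1)$, which gives (c).
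\end{proof}

We use the following known extension of the Borsuk--Ulam theorem. A fixed point of a group action means a point that is fixed by the whole group.

\begin{myproperty}[{\cite[Sec.~3]{kv}}]
\label{prop:BU}
Let $p$ be prime. Let $G=(\mathbb{Z}/p)^a$ act without fixed points on an $n$-dimensional sphere $\mathcal{X}$ and on a finite simplicial complex $\mathcal{Y}$ with $\dim\mathcal{Y}<n$. Then no continuous map $\mathcal{X}\to\mathcal{Y}$ commutes with the actions.
\end{myproperty}

In the terms of \cite[Sec.~3]{kv}, the genus of $\mathcal{X}$ is at least $n+1$, the genus of $\mathcal{Y}$ is at most $\dim\mathcal{Y}+1$, and such a map cannot decrease the genus. The next proposition is a special case of \cite[Thm.~6.5]{kv}. We include its short derivation.

\begin{myprop}
\label{prop:ties}
Let $0\leq M<d$, and let $(q,s)$ be admissible for $(d-M,N)$. Let $\bff:\R^d\to\R^N$ and $\bpsi:\R^d\to\R^M$ be continuous. For every $R>0$, there are $\bx_1,\dots,\bx_q\in\R^d$ with
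\begin{equation}
\sum_j\bx_j=\bo,\qquad\frac1q\sum_j\|\bx_j\|^2=R^2,
\label{eq:sphere}
\end{equation}
such that $\bpsi(\bx_1)=\dots=\bpsi(\bx_q)$ and, for every $i$, the maximum of $f_i(\bx_1),\dots,f_i(\bx_q)$ is attained at least $q-s$ times.
\end{myprop}
\begin{proof}
The tuples satisfying \eqref{eq:sphere} form a sphere $\mathcal{X}$ of dimension $(q-1)d-1$. For such a tuple, let $\tau_i$ be the $(q-s)$'th largest of the numbers $f_i(\bx_1),\dots,f_i(\bx_q)$, counted with multiplicity. We define a matrix $\mathbf{T}\in\R^{(N+M)\times q}$ by
\begin{align*}
T_{ij}&=g\big(f_i(\bx_j)-\tau_i\big),&&1\leq i\leq N,\\
T_{N+i,j}&=\psi_i(\bx_j)-\min_l\psi_i(\bx_l),&&1\leq i\leq M.
\end{align*}
It is non-negative and depends continuously on the tuple. Each of its first $N$ rows has at most $q-s-1$ non-zero entries, and each other row has at most $q-1$. The tuple has the required properties exactly when $\mathbf{T}=\bo$.

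Suppose that $\mathbf{T}$ never vanishes. Dividing it by the sum of its entries gives a continuous map from $\mathcal{X}$ to the set $\mathcal{Y}$ of non-negative matrices that have total sum one and obey the same limits on their rows. The set $\mathcal{Y}$ is a union of faces of a simplex, and
\begin{align*}
\dim\mathcal{Y}&=(q-s-1)N+(q-1)M-1\\
&<(q-1)d-1,
\end{align*}
where the inequality is \eqref{eq:adm} for $(d-M,N)$.

We write $q=p^a$ and identify the indices $j$ with the elements of $G=(\mathbb{Z}/p)^a$. Translations of $G$ permute the points of a tuple and the columns of a matrix, and our map commutes with these actions. A fixed tuple would have all $\bx_j$ equal, which contradicts \eqref{eq:sphere}. A fixed matrix would have constant rows. Every row contains a zero, so the matrix would vanish and would not lie in $\mathcal{Y}$. We have reached a contradiction with Property~\ref{prop:BU}.
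\end{proof}

Non-negativity turns these ties into a bound on distances.

\begin{myprop}
\label{prop:energy}
In Proposition~\ref{prop:ties}, let $\bff$ be non-negative, and let the lower bound in \eqref{eq:AB} hold for all pairs among $\bx_1,\dots,\bx_q$. Then
\begin{equation}
AR^2\leq\frac sq\cdot\frac1q\sum_j\|\bff(\bx_j)\|^2.
\label{eq:energy}
\end{equation}
\end{myprop}
\begin{proof}
Fix a neuron $i$, and let $y_j=f_i(\bx_j)\geq0$ and $y_{\max}=\max_jy_j$. The ties give $\sum_jy_j\geq(q-s)y_{\max}$, and hence
\begin{equation*}
\Big(\sum_jy_j\Big)^2\geq(q-s)\,y_{\max}\sum_jy_j\geq(q-s)\sum_jy_j^2.
\end{equation*}
Therefore,
\begin{equation*}
\sum_{j<l}(y_j-y_l)^2=q\sum_jy_j^2-\Big(\sum_jy_j\Big)^2\leq s\sum_jy_j^2.
\end{equation*}
The same identity and \eqref{eq:sphere} give $\sum_{j<l}\|\bx_j-\bx_l\|^2=q^2R^2$. Summing over the neurons, we obtain
\begin{equation*}
Aq^2R^2\leq\sum_{j<l}\|\bff(\bx_j)-\bff(\bx_l)\|^2\leq s\sum_j\|\bff(\bx_j)\|^2.\qedhere
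\end{equation*}
\end{proof}

\subsection{The best ratio at a given width}

\begin{mytheo}
\label{theo:main}
For all $d,N\geq1$, we have $\kappa^\star(d,N)\leq\theta(d,N)$. In particular, $\kappa^\star(d,N)=0$ for $N\leq d$. For $N>d$ and $k=\lceil N/(N-d)\rceil$, the following hold.
\begin{enumerate}
\item[(a)] We have
\begin{equation*}
\frac1k\leq\kappa^\star(d,N)\leq1-\frac dN,\qquad\kappa^\star(d,N)<\frac1{k-1}.
\end{equation*}
\item[(b)] If $k$ is a prime power or $N-d$ divides $N$, then
\begin{equation*}
\kappa^\star(d,N)=\frac1k,
\end{equation*}
and a network of two ReLU layers attains this value.
\end{enumerate}
\end{mytheo}
\begin{proof}
Let $\bff:\R^d\to\R^N_+$ satisfy \eqref{eq:AB}, and let $(q,s)$ be admissible for $(d,N)$. The map $\bff$ is continuous and satisfies $\|\bff(\bx)\|\leq\|\bff(\bo)\|+\sqrt B\|\bx\|$. We apply Propositions~\ref{prop:ties} and~\ref{prop:energy} with $M=0$. By \eqref{eq:sphere}, \eqref{eq:energy}, and the triangle inequality in $\R^q$,
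\begin{equation*}
AR^2\leq\frac sq\big(\|\bff(\bo)\|+\sqrt B\,R\big)^2.
\end{equation*}
Letting $R\to\infty$ gives $A/B\leq s/q$, so $\kappa^\star\leq\theta$. The upper bounds now follow from Property~\ref{prop:theta}, where $1-d/N=1/k$ if $N-d$ divides $N$. The lower bound is Proposition~\ref{prop:block}.
\end{proof}

\begin{myremark}[Tightness of bounds]
\label{rem:tight}
For every integer $K\geq2$, prime power or not, part (a) and Proposition~\ref{prop:block} show that $B/A\leq K$ is achievable if and only if $N\geq Kd/(K-1)$. Part (b) shows that widths between two such thresholds bring no gain when $k$ is a prime power. For example, $\kappa^\star(1000,N)=1/3$ for all $1500\leq N\leq1999$, whereas $\kappa^\star(1000,2000)=1/2$.

The smallest case that we leave undecided is $(d,N)=(9,11)$. There, as on the whole step $k=6$, the admissible pair $(11,2)$ gives $1/6\leq\kappa^\star\leq2/11$. Prime powers enter through Property~\ref{prop:BU}. The same restriction occurs in the topological Tverberg theorem, where it cannot be removed \cite{bz}. We do not know whether it can be removed here.
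\end{myremark}

\begin{myremark}[Outputs without rectification]
Suppose that the feature has $M<d$ further outputs of either sign, such as a skip connection. Then the conclusions of Theorem~\ref{theo:main} hold with $d-M$ in place of $d$. For the upper bounds, we take these outputs as $\bpsi$ in Proposition~\ref{prop:ties}, so that they contribute nothing to the distances between the $q$ features. For the lower bound, we pass $M$ coordinates through unchanged.
\end{myremark}

\subsection{Bounded inputs and chains of blocks}
On a bounded set of inputs, a large bias makes a ReLU layer affine, and $A=B$ is possible with $N=d$. The next theorem shows that the same staircase then reappears in the energy of the features. It needs no robustness assumption beyond continuity.

\begin{mytheo}
\label{theo:bounded}
Let $d\geq2$. Let $\bff$ be a continuous map from the unit sphere of $\R^d$ to $\R^N_+$ that satisfies the lower bound in \eqref{eq:AB} on the sphere.
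\begin{enumerate}
\item[(a)] If $\|\bff(\bx)\|^2\leq P$ for all $\bx$, then $A\leq P\,\theta(d-1,N)$.
\item[(b)] If $\|\bff(\bx)\|=1$ for all $\bx$, then $A\leq\theta(d,N)$. For $N>d$, some such map has $A=1/k$. This value is optimal in the cases of Theorem~\ref{theo:main}(b).
\end{enumerate}
\end{mytheo}
\begin{proof}
We extend $\bff$ continuously to $\R^d$ by $\bff(\alpha\bx)=\alpha\bff(\bx)$ for $\alpha\geq0$. For (a), we use Proposition~\ref{prop:ties} with $M=1$, $\psi(\bx)=\|\bx\|$, and $R=1$. All the $\bx_j$ are then unit vectors, and \eqref{eq:energy} gives $A\leq Ps/q$.

For (b), a pair of opposite inputs shows that $A\leq1$. For unit vectors $\bx,\bx'$ and $\alpha,\beta\geq0$, we then have
\begin{align*}
\|\bff(\alpha\bx)-\bff(\beta\bx')\|^2&=(\alpha-\beta)^2+\alpha\beta\|\bff(\bx)-\bff(\bx')\|^2\\
&\geq A\|\alpha\bx-\beta\bx'\|^2.
\end{align*}
The extension thus satisfies the lower bound on all of $\R^d$, and it preserves norms. Now \eqref{eq:energy} with $M=0$ gives $A\leq s/q$. The first block of Remark~\ref{rem:offsets} attains $1/k$.
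\end{proof}

R3Net obtains its guarantee by multiplying the constants of its blocks. With square orthogonal weights, $L$ blocks give the constant $2^{-L}$ at width $2^Ld$ \cite{r3net,hnf}. We finally show that no other choice of blocks improves this trade-off.

\begin{mytheo}
\label{theo:chain}
Let a chain consist of $1$-Lipschitz blocks $\bff^{(l)}:\R^{N_{l-1}}\to\R^{N_l}_+$ for $l=1,\dots,L$, where $N_0=d$.
\begin{enumerate}
\item[(a)] If the whole chain satisfies the lower bound in \eqref{eq:AB}, then $A\leq\min_{1\leq l\leq L}\theta(d,N_l)$.
\item[(b)] If every block satisfies that bound on all of $\R^{N_{l-1}}$ with a constant $A_l>0$, then
\begin{equation}
\Big(\prod_{l=1}^LA_l\Big)^{1/L}+\Big(\frac d{N_L}\Big)^{1/L}\leq1.
\label{eq:chain}
\end{equation}
For every integer $K\geq2$ such that $(K-1)^L$ divides $d$, some chain attains equality with $A_l=1/K$ for all $l$.
\end{enumerate}
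\end{mytheo}
\begin{proof}
The blocks after the $l$'th cannot increase distances. The first $l$ blocks therefore form a map that satisfies \eqref{eq:AB} with the same $A$ and with $B=1$, and (a) follows from Theorem~\ref{theo:main}.

For (b), Theorem~\ref{theo:main} gives $N_l>N_{l-1}$ and $A_l+N_{l-1}/N_l\leq1$. We average over $l$ and bound each of the two arithmetic means from below by the geometric mean, which gives \eqref{eq:chain}. For equality, we use Proposition~\ref{prop:block} with $N_l=KN_{l-1}/(K-1)$.
\end{proof}

\begin{myremark}[Growth of the width]
R3Net is the case $K=2$. By \eqref{eq:chain}, a product $\prod_lA_l\geq c^L$ with $0<c<1$ requires $N_L\geq d(1-c)^{-L}$, however the blocks are built. This statement concerns the guarantee obtained block by block. The true constant of a particular chain can be larger than the product.
\end{myremark}

\section{Conclusion}
We have shown that non-negativity alone limits how well a layer of given width can preserve distances. The sign splitter of R3Net is optimal among all maps, and at its width it is the only optimal map that fixes the origin. With fewer neurons, sharing one offset within each group gives the ratio $1/k$, where $k=\lceil N/(N-d)\rceil$. No amount of depth reaches $1/(k-1)$, and none exceeds $1/k$ when $k$ is a prime power or $N-d$ divides $N$. Whether $1/k$ is also optimal in the other cases, beginning with nine inputs and eleven neurons, remains open.

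\end{document}
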